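# Strict monotonicity and the order of convexity of convex envelopes on negatively curved Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized gradient of a convex envelope $u$ on a Hadamard manifold of dimension at least two and negative sectional curvature, in the interior of the domain of $u$ and away from the contact set. Strict monotonicity fails only on the set of minimizers and along geodesics of steepest descent that come from the contact set or from infinity. At almost every other point the subgradient inequality holds with a remainder $c\,d^4/\log(1/d)$, where $d$ is the distance. On hyperbolic space the logarithm can be removed, and a remainder $c\,d^{16}$ holds at every one of these other points. On hyperbolic space we also prove that the order of convexity is exactly four wherever $u$ is strictly convex and $C^{1,1}$. For finite data this is the case outside the set of minimizers and finitely many segments and hyperplanes.

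**M.S.C. 2020:** 52A41, 47H05, 53C20, 35J96.

**Key words:** Convex envelope; generalized gradient; strict monotonicity; order of convexity; Hadamard manifolds.

## 1 Introduction

Monotone vector fields on Riemannian manifolds go back to Németh [15], and their set valued version to Da Cruz Neto, Ferreira and Lucambio Pérez [7]. Barani [2] showed that convexity, strict convexity and strong convexity of a locally Lipschitz function on a Hadamard manifold correspond to the same three kinds of monotonicity of its generalized gradient. These equivalences do not depend on the curvature. We show that the curvature does govern the gap between the strict and the strong notions.

The functions to examine are the convex functions which are *nowhere* strongly convex. A convex envelope has this property wherever it lies below the function being convexified; compare Oberman [16]. In $\mathbb R^n$ such a function is affine on a segment through each point, by Carathéodory's theorem, and the envelope of finitely many values is piecewise affine. The Euclidean regularity theory [5, 8, 12] rests on this structure. On a curved manifold the functions $\langle\zeta,\exp_y^{-1}\cdot\rangle$ are not affine [13], and even the interpolation of finite data by convex functions is different [6].

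We prove that in negative curvature the Euclidean picture is reversed. An affine segment of an envelope either consists of minimizers, or is a line of steepest descent which can be followed upwards to the contact set or to infinity (Theorems 3.1 and 3.3). Consequently the envelope of $N$ values is locally strictly convex in the interior of its domain, apart from its minimizers and at most $N-1$ segments.

Our main result, Theorem 5.3, gives the rate of this strict convexity. On the hyperbolic space $\mathbb H^n$, $n\ge2$, almost every noncontact point $y$ lying on no affine segment satisfies

$$u(x)-u(y)\ \ge\ \langle\zeta,\exp_y^{-1}x\rangle+c\,d(x,y)^4\qquad(\zeta\in\partial u(y),\ x\text{ near }y).\tag{1.1}$$

In variable negative curvature we lose only a logarithm. On $\mathbb H^n$ the inequality with exponent $16$ holds at all such points, including corners of $u$. Thus the generalized gradient of an envelope on $\mathbb H^n$ cannot be strictly monotone without being monotone of finite order, and the bound on the order does not depend on $n$.

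On $\mathbb H^n$ we also prove that $u$ is $C^{1,1}$ near each interior point whose value is not already produced by the data in one hyperplane (Theorem 4.2). Where $u$ is strictly convex and $C^{1,1}$, (1.1) holds locally uniformly, and it holds uniformly on no ball with a smaller exponent (Theorem 5.4).

The closest earlier work is that of Lytchak and Petrunin [14]. They found a curvature restriction on geodesics in the boundary of a convex set, and deduced that, for generic metrics in dimension at least three, convex sets with $C^1$ boundary are strictly convex. Theorem 3.1 is a version of their key lemma for epigraphs and uses their Jacobi field idea. Their results give no rate, and the products $M\times\mathbb R$ are not generic. Differentiability of convex hulls in nonpositive curvature is studied in [3, 10], and $C^{1,1}$ regularity of certain regularized envelopes on $\mathbb H^n$ in [18]. The use of barriers to continue affine segments is in the spirit of Caffarelli [4]. The midpoint constructions of Section 4 are discrete martingales, and estimating them by convex functions is an idea from [9, 11].

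Section 2 fixes the notation and records a comparison principle. Section 3 locates the failure of strict monotonicity. Section 4 proves a mean value theorem for convex hulls in $\mathbb H^n\times\mathbb R$. Section 5 contains the estimates of the order of convexity.

## 2 Preliminary

Throughout, $M$ is a Hadamard manifold of dimension $n\ge2$ whose sectional curvatures are all negative. No pinching is assumed. The curvature tensor is $\mathrm{Rm}$, with sectional curvature $\langle\mathrm{Rm}(v,w)w,v\rangle$ on orthonormal pairs. For a unit vector $v$ put

$$S_vw:=-\mathrm{Rm}(w,v)v .$$

This operator is symmetric, vanishes on $v$, and is positive definite on $v^\perp$. The letters $c,C$ denote positive constants which may change from line to line.

Let $u:M\to(-\infty,+\infty]$ be proper, lower semicontinuous and convex, and let $D$ be the interior of $\{u<\infty\}$. Set

$$\ell_{y,\zeta}(x):=u(y)+\langle\zeta,\exp_y^{-1}x\rangle,\qquad \partial u(y):=\{\zeta\in T_yM: u\ge\ell_{y,\zeta}\}.$$

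We use the following standard facts (see [2, 17]). On $D$ the function $u$ is locally Lipschitz, and $\partial u$ is its generalized gradient. The directional derivative $u'(y;\cdot)$ is sublinear and is the support function of $\partial u(y)$. The graph of $\partial u$ over a compact subset of $D$ is compact.

If $y\in D$ and $u(z)<\infty$, then the half-open segment $[y,z)$ lies in $D$. Indeed, geodesic contractions towards $z$ are diffeomorphisms which map $\{u<\infty\}$ into itself.

For $x,y\in D$ with midpoint $m$, the *midpoint defect* is

$$\delta(x,y):=u(x)+u(y)-2u(m).$$

Let $\zeta\in\partial u(y)$, $\xi\in\partial u(x)$, and let $P$ be parallel translation from $x$ to $y$. The inequality $u(m)\ge\ell_{y,\zeta}(m)$ and its counterpart at $x$ give

$$u(x)-\ell_{y,\zeta}(x)\ge\delta(x,y),\qquad \langle P\xi-\zeta,\exp_y^{-1}x\rangle\ge2\delta(x,y).\tag{2.1}$$

So a lower bound for $\delta$ measures both convexity and monotonicity. If instead $\zeta\in\partial u(m)$, then

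$$\delta(x,y)=(u-\ell_{m,\zeta})(x)+(u-\ell_{m,\zeta})(y),\tag{2.2}$$

and both terms are nonnegative.

**Definition 2.1.** The function $u$ is *nowhere strongly convex* on an open set $\Omega$ if there are no $y\in\Omega$ with $u(y)<\infty$, $\zeta\in T_yM$ and $\alpha>0$ such that

$$u(x)\ge\ell_{y,\zeta}(x)+\alpha\,d(x,y)^2\quad\text{for all }x\text{ near }y.\tag{2.3}$$

Inequality (2.3) is the local form of the characterization of strong convexity in [2, Theorem 4.1]. A nowhere strongly convex function cannot be touched from below in $\Omega$ by a $C^2$ function with positive definite Hessian.

Let $f:M\to(-\infty,+\infty]$ be proper, lower semicontinuous and bounded below. Its *convex envelope* $\operatorname{conv}f$ is its largest lower semicontinuous convex minorant. The *contact set* is the closure of $\{\operatorname{conv}f=f<\infty\}$. A function given on a closed subset of $M$ is extended by $+\infty$.

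**Lemma 2.2.** *Let $u=\operatorname{conv}f$.*

(i) *The function $u$ is nowhere strongly convex outside the contact set.*

(ii) *If $f$ is a continuous function on a compact set and $\mathcal C\subset M\times\mathbb R$ is the closed convex hull of its graph, then $u(x)=\min\{s:(x,s)\in\mathcal C\}$, where $\min\emptyset=+\infty$.*

*Proof.* (i) Suppose that (2.3) holds and $u(y)<f(y)$. The function $\psi=\ell_{y,\zeta}+\frac\alpha2d(y,\cdot)^2$ is convex on a small ball $B$ about $y$. If $B$ and then $\varepsilon>0$ are small, we have $\psi+\varepsilon<f$ on $B$ and $\psi+\varepsilon<u$ near $\partial B$. Replacing $u$ by $\max\{u,\psi+\varepsilon\}$ on $B$ gives a larger convex minorant, a contradiction.

(ii) The minimum defines a lower semicontinuous convex minorant of $f$, so it is at most $u$. The reverse inequality holds because the epigraph of $u$ contains $\mathcal C$. $\square$

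**Lemma 2.3.** *Let $u$ be nowhere strongly convex on $\Omega$, and let $B$ be an open ball with $\bar B\subset\Omega\cap D$.*

(i) *If $w:B\to\mathbb R$ is convex and $\limsup(w-u)\le0$ at $\partial B$, then $w\le u$ on $B$.*

(ii) *If $M=\mathbb H^n$, then $u=\operatorname{conv}(u|_{\partial B})$ on $B$.*

*Proof.* (i) Let $p$ be the center of $B$. If the assertion fails, then for small $\varepsilon>0$ the function $w+\varepsilon d(p,\cdot)^2-u$ has an interior maximum. A subgradient of $w$ at that point and the strong convexity of $d(p,\cdot)^2$ give (2.3).

(ii) The function $w=\operatorname{conv}(u|_{\partial B})$ satisfies $w\ge u$. The chord through $x$ orthogonal to the radius has length tending to zero as $x\to\partial B$. Convexity on this chord gives $\limsup(w-u)\le0$, and (i) applies. $\square$

We call $y\in D$ a *$\Lambda$-regular point* if

$$u(\exp_yw)+u(\exp_y(-w))-2u(y)\le\Lambda\|w\|^2\quad\text{whenever }\|w\|\le1/\Lambda .$$

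By Alexandrov's theorem on manifolds [1], almost every point of $D$ is $\Lambda$-regular for some $\Lambda$.

Geodesic and coordinate midpoints differ by $O(d^2)$, and $u$ is locally Lipschitz. Hence, if all points of an open set are $\Lambda$-regular with the same $\Lambda$, then $u$ is semiconvex and semiconcave in charts there, and so is locally $C^{1,1}$. Conversely, if $u$ is $C^{1,1}$ near a point, then all nearby points are $\Lambda$-regular with a common $\Lambda$.

## 3 Generalized gradient and strict monotonicity

An *affine segment* is a nonconstant geodesic segment on which $u$ is finite and affine. Equality in the monotonicity inequality at two distinct points of $D$ holds exactly when they bound an affine segment. The first theorem concerns all convex functions.

**Theorem 3.1.** *Let $\gamma:(0,l)\to D$ be a unit speed geodesic such that $u\circ\gamma$ is affine with slope $a$. Then $a\gamma'(s)\in\partial u(\gamma(s))$ for every $s$.*

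Every subgradient at $\gamma(s)$ has tangential component $a\gamma'(s)$. So this vector is the subgradient of least norm, and $\gamma$ is a line of steepest descent if $a\neq0$.

*Proof.* Let $h(s)$ be the minimum of $u'(\gamma(s);v)$ over unit vectors $v\perp\gamma'(s)$. Suppose that $h(s_2)<0$, with minimizer $v$.

Given $s\ne s_2$, choose $s_1$ so that $s=(1-\lambda)s_1+\lambda s_2$ with $0<\lambda<1$. Let $J$ be the Jacobi field with $J(s_1)=0$ and $J(s_2)=v$. It is normal to $\gamma$. Negative curvature makes $\|J\|$ strictly convex between $s_1$ and $s_2$, so $0<\|J(s)\|<\lambda$.

Apply convexity on the geodesic from $\gamma(s_1)$ to $\exp_{\gamma(s_2)}(\varepsilon v)$. Equality holds at $\varepsilon=0$, and differentiation gives

$$h(s)\|J(s)\|\le u'(\gamma(s);J(s))\le\lambda h(s_2).$$

Hence $h(s)<h(s_2)<0$. Exchanging the roles of $s$ and $s_2$ gives a contradiction. Thus $h\ge0$.

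For $v\perp\gamma'$ and $t\in\mathbb R$, sublinearity now gives

$$u'(\gamma;v+t\gamma')\ge u'(\gamma;v)-u'(\gamma;-t\gamma')\ge ta .$$

This is the assertion. $\square$

We next construct a barrier in the direction of a subgradient. Fix $o\in M$ and a unit vector $v\in T_oM$. Write $x=\exp_o(re)$ with $\|e\|=1$ and $0<r<1$, and put $\tau=\log(1/r)$. Define

$$\chi_\varepsilon(x):=r^3\Big(\frac\varepsilon\tau-\frac{\langle S_ve,e\rangle}{12}\Big)_+\quad\text{if }\langle e,v\rangle>0,$$

and $\chi_\varepsilon(x):=0$ if $\langle e,v\rangle\le0$ or $x=o$.

**Lemma 3.2.** *For each compact $E\subset M$ there are $R_0,\varepsilon_0\in(0,\frac12]$ with the following property. Let $u$ be nowhere strongly convex on $\Omega$. Let $o\in E$, $R\le R_0$, $\varepsilon\le\varepsilon_0$, $\bar B(o,R)\subset\Omega$, and $\zeta=av\in\partial u(o)$ with $a>0$. If*

$$u\ge\ell_{o,\zeta}+a\chi_\varepsilon$$

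*on $\partial B(o,R)$, then the same inequality holds on $B(o,R)$.*

*Proof.* Put $\theta=\|e-v\|$. On the set $U=\{\chi_\varepsilon>0,\ r<R\}$ we have $\theta^2\le C\varepsilon/\tau$. We show that the function

$$\psi=r\langle v,e\rangle-\tfrac1{12}r^3\langle S_ve,e\rangle+G(r),\qquad G(r)=\varepsilon r^3/\tau,$$

has positive definite Hessian on $U$.

Use normal coordinates at $o$, and let $w\perp e$ be a unit vector. The Christoffel symbols at $x=re$ satisfy

$$\Gamma(X,X)=\tfrac23\mathrm{Rm}(x,X)X+O(r^2\|X\|^2),\qquad\Gamma(e,e)=0,\qquad\langle\Gamma(e,w),e\rangle=0 .$$

The last identity expresses $\nabla^2r(e,\cdot)=0$. Polarizing the first gives $\Gamma(e,w)=\frac r3S_ew+O(r^2)$.

The Hessian of the first term of $\psi$ is $-\langle v,\Gamma\rangle$. Its mixed entry equals $\langle e-v,\Gamma(e,w)\rangle$. Since $S_vv=0$, its entries on $(e,e)$, $(e,w)$ and $(w,w)$ are

$$0,\qquad\tfrac r3\langle S_ve,w\rangle+O(r\theta(r+\theta)),\qquad\tfrac{2r}3\langle S_vw,w\rangle+O(r(r+\theta)).$$

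The function $r^3\langle S_ve,e\rangle$ has gradient $O(r^2\theta)$, and the corresponding entries of its Hessian are

$$6r\langle S_ve,e\rangle,\qquad4r\langle S_ve,w\rangle+O(r^3\theta),\qquad2r\langle S_vw,w\rangle+O(r\theta).$$

Finally, $\nabla^2G=G''dr^2+G'\nabla^2r$, where $G'>0$, $\nabla^2r\ge0$ and $G''\ge6\varepsilon r/\tau+5\varepsilon r/\tau^2$.

The leading mixed terms cancel, and $\langle S_ve,e\rangle<12\varepsilon/\tau$ on $U$. Therefore, for small $R_0$ and $\varepsilon_0$,

$$\nabla^2\psi(e,e)\ge\frac{5\varepsilon r}{\tau^2},\qquad\nabla^2\psi(w,w)\ge cr,\qquad\nabla^2\psi(e,w)^2\le\frac{C\varepsilon r^2}{\tau}\Big(r^2+\frac\varepsilon\tau\Big).$$

The Hessian is positive definite once $C(r^2\tau+\varepsilon)<5c$. This holds after decreasing $R_0$ and $\varepsilon_0$.

On $U$ we have $\ell_{o,\zeta}+a\chi_\varepsilon=u(o)+a\psi$. This function is at most $u$ on $\partial U$. If it exceeded $u$ somewhere in $U$, then after subtracting a constant it would touch $u$ from below in $U$, which is impossible. Outside $U$ the assertion is the subgradient inequality. $\square$

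Let $L$ be the set of points of $\Omega\cap D$ which lie on an affine segment, possibly as an endpoint.

**Theorem 3.3.** *Let $u$ be nowhere strongly convex on $\Omega$.*

(i) *Let $\gamma:\mathbb R\to M$ be a unit speed geodesic with $\gamma(0)\in D$. Suppose that $u\circ\gamma$ is finite and affine with slope $a>0$ on some interval $[0,l]$, $l>0$, and take $l\le\infty$ maximal. Then $l=\infty$ or $\gamma(l)\notin\Omega$.*

(ii) *The set $L$ is relatively closed in $\Omega\cap D$, and it contains every minimizer of $u$ in $\Omega\cap D$.*

*Proof.* (i) If $l<\infty$, the endpoint belongs to the affine segment by convexity and lower semicontinuity. Suppose that $\gamma(l)\in\Omega$.

Take $R$ small and $o=\gamma(l-R/2)\in D$. By Theorem 3.1, $\zeta=a\gamma'(l-R/2)$ belongs to $\partial u(o)$. By maximality of $l$, we have $u>\ell_{o,\zeta}$ at $\gamma(l+R/2)$.

As $\varepsilon\to0$, the function $\chi_\varepsilon$ tends to zero uniformly, and its support on $\partial B(o,R)$ shrinks to that point. By lower semicontinuity, Lemma 3.2 applies for small $\varepsilon$. It gives $u>\ell_{o,\zeta}$ at $\gamma(l)$, a contradiction.

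(ii) Let $p\in\Omega\cap D$ be a minimizer. If it were the only one, then $u-\varepsilon d(p,\cdot)^2$ would have a local minimum near $p$ for small $\varepsilon$, contrary to Definition 2.1. So $u$ is constant on a segment from $p$, and $p\in L$.

An affine segment of slope zero through a point of $D$ consists of minimizers, by Theorem 3.1. By (i), every other point of $L$ starts an affine segment whose length is at least its distance to $M\setminus\Omega$. Both alternatives pass to limits in $\Omega\cap D$. $\square$

We write

$$\Omega^*:=(\Omega\cap D)\setminus L .$$

This is the largest open subset of $\Omega\cap D$ on which $u$ is locally strictly convex, or equivalently on which $\partial u$ is locally strictly monotone.

**Corollary 3.4.** *Let $f$ be a function on a set $A\subset M$ of $N$ points, and let $u=\operatorname{conv}f$ and $\Omega=M\setminus A$. Let $Z$ be the closed convex hull of the points where $f$ is minimal. Then $L$ is contained in the union of $Z$ and at most $N-1$ geodesic segments.*

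*Proof.* The domain of $u$ is the closed convex hull of $A$, which is compact. For small $\varepsilon>0$ the convex function $\min f+\varepsilon d(\cdot,Z)$ is a minorant of $f$. Hence all minimizers of $u$ lie in $Z$.

By Theorem 3.3, any other point of $L$ is joined by an increasing affine segment to a point $p\in A$ where $f$ is not minimal. It suffices to show that all such segments ending at $p$ lie on one geodesic.

Let two of them have slopes $a,a'>0$ and unit tangents $T,T'$ at $p$. Passing to the limit along each segment in Theorem 3.1 gives $aT,\ a'T'\in\partial u(p)$. Test each subgradient on the other segment. We obtain $a'\le a\langle T,T'\rangle$ and $a\le a'\langle T,T'\rangle$, so $T=T'$. $\square$

## 4 A mean value theorem on hyperbolic space

Let $[x,y]=-x_0y_0+x_1y_1+\dots+x_ny_n$, and realize $\mathbb H^n$ as $\{[x,x]=-1,\ x_0>0\}$. We write $|\cdot|$ for the Euclidean norm of $\mathbb R^{n+1}$. For $Y$ in the open future cone put $\rho(Y)=\sqrt{-[Y,Y]}$ and $\widehat Y=Y/\rho(Y)$.

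The next theorem represents each point of a convex hull as a mean. Changing the weights in this mean moves the point within the hull, with a second order bound on its height.

**Theorem 4.1.** *Let $\mathcal Q\subset\mathbb H^n\times\mathbb R$ be a compact subset of $\{(x,s):x_0\le\kappa,\ |s|\le\kappa\}$, and let $\mathcal C$ be its closed convex hull. There are constants $C,\alpha,t_0>0$, depending only on $\kappa$, with the following property. For each $(p,s)\in\mathcal C$ there are a probability measure $\mu$ and a finite positive measure $\nu$ on $\mathcal Q$ such that:*

(i) *$F(p,s)\le\int F\,d\mu$ for every continuous convex function $F$ on $\mathcal C$;*

(ii) *$\int x\,d\nu=p$, and for every linear function $g$ on $\mathbb R^{n+1}$,*

$$\int|g|^{2\alpha}d\mu\le C\Big(\int g^2d\nu\Big)^\alpha ;$$

*if $x_0\le6/5$ on $\mathcal Q$, one can take $\alpha=1/2$;*

(iii) *if $\varphi$ is continuous on $\mathcal Q$, $|\varphi|\le1$, $J=\int\varphi x\,d\nu$ and $0<\varepsilon\le t_0$, then there are numbers $s_\pm$ with*

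$$\big(\widehat{p\pm\varepsilon J},\,s_\pm\big)\in\mathcal C,\qquad s_++s_--2s\le C\varepsilon^2 .$$

*Proof.* The points obtained from $\mathcal Q$ by finitely many midpoint operations are dense in the compact set $\mathcal C$. The identity $\int x\,d\nu=p$ bounds the mass of $\nu$ by $\kappa$, and all the assertions pass to weak limits. So we may assume that $(p,s)$ is the root of a finite binary tree whose leaves are in $\mathcal Q$ and in which every other vertex is the midpoint of its two children.

At a leaf, let $\mu$ and $\nu$ be the Dirac measure. Consider a vertex whose children are joined by the geodesic $(x(t),s(t))$, $0\le t\le1$. Then

$$x''=l^2x,\qquad s''=0,$$

where $l$ is the length of $x(\cdot)$. Let $\nu(t)$ solve $\nu''=l^2\nu$, with the measures of the two children as end values. It is a nonnegative combination of these measures, and $\int x\,d\nu(t)=x(t)$. Assign to the vertex the measure $\nu(1/2)$, and the average of the two measures $\mu$.

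By induction we have the following principle. *If a quantity is convex in $t$ along each of these geodesics, then its value at the root is at most its $\mu$-average over the leaves, and all its values are at most its maximum over the leaves.* This proves (i).

(ii) The function $I(t)=\int g^2d\nu(t)$ satisfies $I''=l^2I$. It is either identically zero or positive on $(0,1)$. Let $k=\beta-x_0>0$ with $\beta$ constant. Then $k''=-l^2x_0$ and $k'^2\le l^2(x_0^2-1)$. Completing the square in $I'/I$ gives, for $0<\alpha<1$,

$$\frac{(kI^\alpha)''}{kI^\alpha}\le l^2\Big(\alpha+\frac\alpha{1-\alpha}\,\frac{x_0^2-1}{(\beta-x_0)^2}-\frac{x_0}{\beta-x_0}\Big).$$

The right side is nonpositive for $\beta=2\kappa$ and $\alpha=1/(6\kappa)$. If $x_0\le6/5$, it is also nonpositive for $\beta=2$ and $\alpha=1/2$. Apply the principle to $-kI^\alpha$.

(iii) Put $J(t)=\int\varphi x\,d\nu(t)$ and $Y_\pm=x\pm\varepsilon J$. Then $|J|\le C$, $J''=l^2J$ and $Y_\pm''=l^2Y_\pm$. Write $\rho_\pm=\rho(Y_\pm)$.

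At each leaf $\widehat Y_\pm=x$, and we set $s_\pm=s$. Along each geodesic define $s_\pm(t)$ by the equation $(\rho_\pm^2s_\pm')'=0$, with the values at the children as end values. Assign $s_\pm(1/2)$ to the parent.

The curve $\widehat Y_\pm(t)$ lies on a geodesic. Its arclength $\sigma$ also satisfies $(\rho_\pm^2\sigma')'=0$, because $Y_\pm\wedge Y_\pm'$ is constant. Thus $(\widehat Y_\pm,s_\pm)$ runs along a geodesic segment of $\mathbb H^n\times\mathbb R$. By induction it stays in $\mathcal C$, and in particular $|s_\pm|\le\kappa$.

Put $\lambda_\pm=\log\rho_\pm$, $\Delta=s_+-s_-$, and

$$\Phi=|x|^2+|J|^2+s_+^2+s_-^2,\qquad\mathcal E=|x'|^2+|J'|^2+s_+'^2+s_-'^2 .$$

The function $\log\rho(x+W)$ is smooth for $x\in\mathbb H^n$ and small $W$, and vanishes at $W=0$. Its even part in $W$ vanishes to second order. Hence

$$|\lambda_\pm'|\le C\varepsilon\sqrt{\mathcal E},\qquad|\lambda_+'+\lambda_-'|\le C\varepsilon^2\sqrt{\mathcal E}.$$

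Since $s_\pm''=-2\lambda_\pm's_\pm'$, we get $|\Delta''|\le C\varepsilon\mathcal E$, and $\Phi''\ge\mathcal E$ if $t_0$ is small. So both functions $\pm\Delta+C\varepsilon\Phi$ are convex. As $\Delta=0$ at the leaves and $\Phi$ is bounded, the principle gives $|\Delta|\le C\varepsilon$ everywhere. It follows that

$$(\Delta^2)''\ge2\Delta'^2-C\varepsilon^2\mathcal E .$$

On the other hand,

$$(s_++s_-)''=-2(\lambda_+'+\lambda_-')s_-'-2\lambda_+'\Delta'\ge-\Delta'^2-C\varepsilon^2\mathcal E .$$

Therefore $s_++s_--2s+\Delta^2+C\varepsilon^2\Phi$ is convex for a suitable $C$. It is $O(\varepsilon^2)$ at the leaves, and (iii) follows. $\square$

Suppose that $\mathcal Q$ lies in the epigraph of $u$ and that $s=u(p)$. Then (iii) says that the curve $p_t=\widehat{p+tJ}$ satisfies

$$u(p_t)+u(p_{-t})-2u(p)\le Ct^2\quad(|t|\le t_0),\qquad \frac{dp_t}{dt}\Big|_{t=0}=J+[J,p]\,p .\tag{4.1}$$

By a *hyperplane* we mean a complete totally geodesic hypersurface of $\mathbb H^n$.

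**Theorem 4.2.** *Let $f$ be a continuous function on a compact set $A\subset\mathbb H^n$, let $u=\operatorname{conv}f$, and let $q\in D$. Suppose that*

$$u(q)<\operatorname{conv}(f|_{A\cap\Pi})(q)$$

*for every hyperplane $\Pi$, the right side being $+\infty$ if $A\cap\Pi=\emptyset$. Then $u$ is $C^{1,1}$ near $q$.*

*Proof.* Let $\mathcal Q$ be the graph of $f$. By Lemma 2.2, Theorem 4.1 provides measures $\mu_p,\nu_p$ for $(p,u(p))$, for every $p\in D$. We claim that

$$\int g^2d\nu_p\ge c$$

for all $p$ near $q$ and all linear $g$ of Euclidean norm one.

Otherwise, by Theorem 4.1(ii), a sequence of the measures $\mu_p$ with $p\to q$ converges to a probability measure supported on $\mathcal Q\cap(\Pi\times\mathbb R)$ for some hyperplane $\Pi$. This limit satisfies Theorem 4.1(i) at $(q,u(q))$. Take for $F$ the distance to the closed convex hull of $\mathcal Q\cap(\Pi\times\mathbb R)$. We find that $(q,u(q))$ belongs to this hull, contrary to the hypothesis.

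Thus the matrices $\int xx^{\mathsf T}d\nu_p$ have uniformly bounded inverses. Consequently there is $c'>0$ such that, for each $p$ near $q$ and each unit vector $w\in T_p\mathbb H^n$, some linear $\varphi$ with $|\varphi|\le1$ on $A$ satisfies $\int\varphi x\,d\nu_p=c'w$. For this choice,

$$p_t=\exp_p(\operatorname{artanh}(c't)\,w).$$

By (4.1), all points near $q$ are $\Lambda$-regular with a common $\Lambda$. $\square$

## 5 Convexity and monotonicity of order four

We fix some notation for a short segment $[x,y]\subset D$. Its midpoint is $m$, its length is $2r$, and $\delta=\delta(x,y)$. We choose $\zeta\in\partial u(m)$ and a unit tangent $T$ to the segment, and write

$$\zeta=aT+\zeta^\perp,\qquad\zeta^\perp\perp T,$$

with $T$ oriented so that $a\ge0$. Tangent spaces along the segment are identified by parallel translation.

The first lemma shows that a segment with small defect must be nearly parallel to $\zeta$, as far as can be detected by curves along which $u$ has bounded second differences.

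**Lemma 5.1.** *Let $z$ be either endpoint of the segment. Let $p_t$, $|t|\le t_0$, be a $C^2$ curve with $p_0=z$ and initial velocity $W$, such that*

$$u(p_t)+u(p_{-t})-2u(z)\le\Lambda t^2 .$$

*Then*

$$|\langle \mathcal B\zeta^\perp,W\rangle|\le C\sqrt\delta,$$

*where $\mathcal B=\frac{r^2}3S_T+O(r^3)$ is an operator on $T^\perp$ depending only on the segment and on $z$. On $\mathbb H^n$,*

$$\mathcal B=\Big(\frac r{\sinh r}-\frac1{\cosh r}\Big)\mathrm{Id}.$$

*The constants are uniform when the segment lies in a fixed compact subset of $D$, the numbers $\Lambda,t_0$ are fixed, and the first two derivatives of the curve are uniformly bounded.*

*Proof.* Let $z'$ be the other endpoint, and let $\mathrm{mid}(z',p)$ be the midpoint of $z'$ and $p$. By convexity, the smooth functions

$$\psi_1=\ell_{m,\zeta},\qquad\psi_2(p)=2\ell_{m,\zeta}(\mathrm{mid}(z',p))-u(z')$$

are both minorants of $u$. By (2.2) and the definition of $\delta$, each is at least $u(z)-\delta$ at $z$.

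Insert $\psi_1(p_t)+\psi_2(p_{-t})\le u(p_t)+u(p_{-t})$ into the hypothesis. Taylor's formula gives

$$t\,\langle\operatorname{grad}\psi_1(z)-\operatorname{grad}\psi_2(z),W\rangle\le2\delta+Ct^2\qquad(|t|\le t_0).$$

Since $\delta$ is bounded, we may take $t=\pm c\sqrt\delta$, or let $t\to0$ if $\delta=0$. So the inner product is at most $C\sqrt\delta$ in absolute value.

It remains to compute the gradients. The differentials $d\exp_m^{-1}$ and $2\,d\,\mathrm{mid}(z',\cdot)$ at $z$ both fix $T$ and preserve $T^\perp$. A normal Jacobi field vanishing at $s=0$ has the expansion

$$J(s)=\Big(s+\tfrac{s^3}6S_T+O(r^4)\Big)J'(0)\qquad(0\le s\le2r).$$

On $T^\perp$ the two differentials are therefore

$$\mathrm{Id}-\tfrac{r^2}6S_T+O(r^3)\qquad\text{and}\qquad\mathrm{Id}-\tfrac{r^2}2S_T+O(r^3).$$

On $\mathbb H^n$ they are exactly $r/\sinh r$ and $2\sinh r/\sinh2r=1/\cosh r$. Let $\mathcal B$ be the difference of their adjoints. $\square$

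On hyperbolic space, the barrier of Lemma 3.2 can be replaced by an exact one.

**Lemma 5.2.** *Let $w$ be a continuous convex function on $\bar B(m,R)\subset\mathbb H^n$, and let $\xi$ be a subgradient of $w$ at $m$. Suppose that $b\ge0$ or $b\le-2\|\xi\|$. For unit vectors $e$ put*

$$\psi(\exp_m(se))=w(m)+s\langle\xi,e\rangle+(\sinh s-s)(\langle\xi,e\rangle-b).$$

*Then $\max\{w,\psi\}$ is convex on $\bar B(m,R)$.*

*Proof.* We have $\psi(p)=w(m)+[\xi,p]-b(\sinh s-s)$ with $s=d(m,p)$. The Hessian of $[\xi,\cdot]$ is $[\xi,\cdot]$ times the metric, and $\nabla^2s=\coth s$ on the directions orthogonal to the radius. Hence the radial and tangential eigenvalues of $\nabla^2\psi$ are

$$\sinh s\,(\langle\xi,e\rangle-b),\qquad\sinh s\,\Big(\langle\xi,e\rangle-b\,\frac{\cosh s}{1+\cosh s}\Big).$$

Where $\psi>w$, the subgradient inequality forces $s>0$ and $\langle\xi,e\rangle>b$. The fraction lies in $[\frac12,1)$, so both eigenvalues are nonnegative there under either assumption on $b$.

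Thus at every point the continuous function $\max\{w,\psi\}$ is touched from below, locally, by a convex function. It is therefore convex along geodesics. $\square$

We can now prove the main theorem. By Lemma 2.2 it applies to every convex envelope, with $\Omega$ the complement of the contact set.

**Theorem 5.3.** *Let $u$ be nowhere strongly convex on $\Omega$, let $E\subset\Omega^*$ be compact, and let $\Lambda>0$. There are $c,R>0$ such that the following hold whenever $y\in E$ and $0<d:=d(x,y)<R$.*

(i) *If $y$ is $\Lambda$-regular, then $\delta(x,y)\ge c\,d^4/\log(1/d)$.*

(ii) *If $M=\mathbb H^n$ and $y$ is $\Lambda$-regular, then $\delta(x,y)\ge c\,d^4$.*

(iii) *If $M=\mathbb H^n$, then $\delta(x,y)\ge c\,d^{16}$, with no assumption of regularity at $y$.*

By (2.1), the same bounds hold for $u(x)-\ell_{y,\zeta}(x)$ and $\langle P\xi-\zeta,\exp_y^{-1}x\rangle$, for all $\zeta\in\partial u(y)$ and $\xi\in\partial u(x)$. Parts (i) and (ii) apply at almost every $y\in\Omega^*$, with constants depending on $y$.

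*Proof.* Choose $R$ so that the closed $2R$-neighborhood of $E$ lies in $\Omega^*$, and so that $R\le R_0\le\frac12$, where $R_0$ is given by Lemma 3.2 for the closed $1$-neighborhood of $E$.

There is $c_0>0$ such that, whenever $d(m,E)\le R$ and $\zeta\in\partial u(m)$,

$$c_0\le\|\zeta\|\le1/c_0,\qquad u\ge\ell_{m,\zeta}+c_0\ \text{ on }\partial B(m,R).\tag{5.1}$$

This follows from compactness of the graph of $\partial u$. Indeed, $\zeta=0$ is excluded by Theorem 3.3(ii), and equality $u=\ell_{m,\zeta}$ at a point of the sphere would give an affine segment from $m$.

We use the notation fixed before Lemma 5.1, so that $d=2r$. Let $z=\exp_m(rT)$ be the endpoint in the direction $T$. By (2.2),

$$\delta\ge u(z)-\ell_{m,\zeta}(z).\tag{5.2}$$

We may assume that $r$ is as small as needed. In the remaining range $\delta$ has a positive lower bound by compactness, since $E$ does not meet $L$.

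(i) Apply Lemma 5.1 at the endpoint $y$, to geodesics in all directions. Since $S_T$ is uniformly positive on $T^\perp$, we obtain

$$\delta\ge c\,r^4\|\zeta^\perp\|^2 .\tag{5.3}$$

By (5.1), Lemma 3.2 applies at $m$ with $v=\zeta/\|\zeta\|$ and a fixed $\varepsilon>0$. Also $\langle S_vT,T\rangle\le C\|\zeta^\perp\|^2$.

Put $\tau=\log(1/r)$ and choose $c_1>0$ small. If $\|\zeta^\perp\|^2\le c_1/\tau$, then $a>0$ and $\chi_\varepsilon(z)\ge\varepsilon r^3/(2\tau)$. So (5.2) gives $\delta\ge cr^3/\tau$. Otherwise (5.3) gives $\delta\ge cr^4/\tau$.

(ii) Fix $\eta\in(0,c_0]$ with $3\eta(\sinh R-R)\le c_0$. Apply Lemma 5.2 with $w=u$, $\xi=\zeta$ and $b=\|\zeta\|-\eta\ge0$.

By (5.1), $\psi\le u$ on $\partial B(m,R)$. Lemma 2.3(i), applied to $\max\{u,\psi\}$, gives $\psi\le u$ in the ball. Since $a\ge\|\zeta\|-\|\zeta^\perp\|$, it follows from (5.2) that

$$\delta\ge(\sinh r-r)(\eta-\|\zeta^\perp\|).$$

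Thus

$$\delta\ge\eta r^3/12\quad\text{if }\|\zeta^\perp\|\le\eta/2 .\tag{5.4}$$

This step did not use regularity of $y$. If $\|\zeta^\perp\|>\eta/2$, use (5.3).

(iii) By (5.4) we may assume that $\|\zeta^\perp\|>\eta/2$. Normalize so that $m=(1,0,\dots,0)$ and $u(m)=0$. Put

$$N=\zeta^\perp/\|\zeta^\perp\|,\qquad g=[N,\cdot].$$

The hyperplane $\Pi=\{g=0\}$ contains the segment, and $N$ is its unit normal at every point.

Let $\mathcal Q$ be the graph of $u$ over $\partial B(m,R)$. On $\mathcal Q$ we have $x_0\le\cosh\frac12<\frac65$ and $|g|\le1$, and the heights are uniformly bounded. By Lemmas 2.2(ii) and 2.3(ii), $(z,u(z))$ belongs to the closed convex hull of $\mathcal Q$. Let $\mu,\nu$ be the measures of Theorem 4.1 for this point. We estimate $\int|g|\,d\mu$ from above and from below.

*Upper bound.* Take $\varphi=g$ in (4.1). Since $[N,z]=0$, the resulting curve has initial velocity $W$ with

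$$\langle N,W\rangle=[N,J]=\int g^2d\nu .$$

Lemma 5.1 at the endpoint $z$ gives $r^2\int g^2d\nu\le C\sqrt\delta$. By Theorem 4.1(ii) with $\alpha=1/2$,

$$\int|g|\,d\mu\le C\,\delta^{1/4}/r .\tag{5.5}$$

*Lower bound.* Let $\sigma$ be the reflection in $\Pi$, and put $w=\frac12(u+u\circ\sigma)$ on $\bar B(m,R)$. This function is convex. Because $u$ is Lipschitz, $|w-u|\le C|g|$. Averaging the inequalities for $u$ and $u\circ\sigma$ shows that $aT$ is a subgradient of $w$ at $m$, and that

$$w\ge\langle aT,\exp_m^{-1}\cdot\rangle+c_0\quad\text{on }\partial B(m,R).$$

Apply Lemma 5.2 to $w$ with $\xi=aT$. Take $b=a-\eta$ if $a\ge\eta$, and $b=-2\eta$ if $a<\eta$. Both choices are admissible, and in both cases $\eta\le a-b\le3\eta$. By the choice of $\eta$, we have $\psi\le w$ on $\partial B(m,R)$.

Theorem 4.1(i), applied to the height function and its negative, gives $\int u\,d\mu=u(z)$. Applied to $\max\{w,\psi\}$, it gives

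$$\psi(z)\le\int w\,d\mu\le u(z)+C\int|g|\,d\mu .$$

On the other hand, by (5.2),

$$\psi(z)=\ell_{m,\zeta}(z)+(\sinh r-r)(a-b)\ge u(z)-\delta+\eta r^3/6 .$$

Combining these two inequalities with (5.5), we obtain

$$\eta r^3/6\le\delta+C\,\delta^{1/4}/r .$$

Hence $\delta\ge c\,r^{16}$. $\square$

The next theorem shows that the exponent four is attained by every function under consideration, wherever it is $C^{1,1}$.

**Theorem 5.4.** *Let $u$ be nowhere strongly convex on $\Omega\subset\mathbb H^n$, and suppose that $u$ is $C^{1,1}$ near a point $p\in\Omega^*$. Then*

$$\delta(x,y)\ge c\,d(x,y)^4$$

*for all $x,y$ near $p$. There is no neighborhood of $p$ on which such an inequality holds with an exponent $q<4$.*

*Proof.* The first assertion follows from Theorem 5.3(ii). Suppose that $\delta\ge c\,d^q$ near $p$ for some $q<4$. We may assume that $q\ge2$. Along each unit speed geodesic $\gamma$ near $p$ we then have, for small $t>0$,

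$$(u\circ\gamma)'(s+t)-(u\circ\gamma)'(s-t)\ge c\,t^{q-1}.\tag{5.6}$$

Fix a norm on the Lie algebra of the isometry group, and let $G_\varepsilon=\{e^X:|X|\le\varepsilon\}$. The group is unimodular, so its Haar measure is invariant under translations and inversion. On a small fixed ball $B=B(p,R)$ define

$$u_\varepsilon(x)=\frac1{|G_\varepsilon|}\int_{G_\varepsilon}u(hx)\,dh .$$

Since $u$ is $C^{1,1}$ and $G_\varepsilon$ is symmetric, $|u_\varepsilon-u|\le C\varepsilon^2$ on $\bar B$.

Let $\gamma$ be a unit speed geodesic in $B$, and let $h_t$ be the translations along it. There is $k>0$, independent of $\gamma$ and of small $\varepsilon$, such that $G_{\varepsilon/2}h_t\subset G_\varepsilon$ for $|t|\le k\varepsilon$. For each such $t$, the function $u_\varepsilon(\gamma(s))$ is therefore the sum of a convex function of $s$ and

$$\frac1{|G_\varepsilon|}\int_{G_{\varepsilon/2}}u(h\gamma(s+t))\,dh .$$

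Average over $|t|\le k\varepsilon$ and differentiate twice in $s$. By (5.6), and because $|G_{\varepsilon/2}|\ge c|G_\varepsilon|$, we get $(u_\varepsilon\circ\gamma)''\ge c\,\varepsilon^{q-2}$ in the sense of distributions.

Consequently, for a small $c'>0$ independent of $\varepsilon$, the function

$$u_\varepsilon+c'\varepsilon^{q-2}\big(R^2-d(p,\cdot)^2\big)-C\varepsilon^2$$

is convex on $B$ and is at most $u$ on $\partial B$. Lemma 2.3(i), evaluated at $p$, gives $c'R^2\varepsilon^{q-2}\le2C\varepsilon^2$. This is false for small $\varepsilon$. $\square$

**Corollary 5.5.** *Let $A\subset\mathbb H^n$ consist of $N$ points not contained in a hyperplane, let $f:A\to\mathbb R$, and let $u=\operatorname{conv}f$. Remove from $D$ the set $A$, the set $Z$ and the segments of Corollary 3.4. Near each remaining point,*

$$\delta(x,y)\ge c\,d(x,y)^{16}.$$

*Remove also the finitely many hyperplanes spanned by points of $A$. Near each point that is left, $u$ is $C^{1,1}$ and its order of convexity is exactly four, in the sense of Theorem 5.4.*

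*Proof.* The first assertion follows from Corollary 3.4 and Theorem 5.3(iii).

For any hyperplane $\Pi$, the set $A\cap\Pi$ lies in a hyperplane spanned by points of $A$. So $\operatorname{conv}(f|_{A\cap\Pi})=+\infty$ outside the removed hyperplanes. Apply Theorems 4.2 and 5.4. $\square$

Our last example shows that $\Omega^*$ can contain corners of $u$. Theorem 5.3(iii) therefore covers points which Theorem 5.3(ii) does not.

**Example 5.6.** Let $n\ge3$. Take a nondegenerate simplex in a hyperplane $\Pi\subset\mathbb H^n$, with distinct values at its $n$ vertices. Let $u_0$ be the convex envelope of these values in $\Pi$, and let $p$ be a relatively interior point of the simplex. For large $t$ the function

$$u_t(x)=\inf_{z\in\Pi}\big(u_0(z)+t\,d(x,z)\big)$$

is finite and convex on $\mathbb H^n$. It is invariant under reflection in $\Pi$, and it equals $u_0$ near $p$ in $\Pi$.

Add two points on the normal to $\Pi$ at $p$, one on each side, and give them values at least $u_t+d(\cdot,\Pi)$. The envelope $u$ of all the data satisfies

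$$u\ge u_t+d(\cdot,\Pi)\ \text{ on }\mathbb H^n,\qquad u\le u_0\ \text{ on }\Pi .$$

So $u$ is not differentiable at any point of $\Pi$ near $p$. Since $\dim\Pi\ge2$, Corollary 3.4 shows that almost all of these points belong to $\Omega^*$.

**Remark 5.7.** We do not claim that the exponent $16$ is optimal. We also do not know whether the logarithm in Theorem 5.3(i) is needed in variable curvature.

## References

[1] V. Bangert, *Analytische Eigenschaften konvexer Funktionen auf Riemannschen Mannigfaltigkeiten*, J. Reine Angew. Math. 307/308 (1979) 309–324.

[2] A. Barani, *Generalized monotonicity and convexity for locally Lipschitz functions on Hadamard manifolds*, Differ. Geom. Dyn. Syst. 15 (2013) 26–37.

[3] A. Borbély, *On the smoothness of the convex hull in negatively curved manifolds*, J. Geom. 54 (1995) 3–14.

[4] L. A. Caffarelli, *A localization property of viscosity solutions to the Monge–Ampère equation and their strict convexity*, Ann. of Math. 131 (1990) 129–134.

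[5] L. Caffarelli, L. Nirenberg and J. Spruck, *The Dirichlet problem for the degenerate Monge–Ampère equation*, Rev. Mat. Iberoamericana 2 (1986) 19–27.

[6] C. Criscitiello and N. Boumal, *Curvature and complexity: better lower bounds for geodesically convex optimization*, arXiv:2306.02959.

[7] J. X. Da Cruz Neto, O. P. Ferreira and L. R. Lucambio Pérez, *Monotone point-to-set vector fields*, Balkan J. Geom. Appl. 5 (2000) 69–79.

[8] G. De Philippis and A. Figalli, *Optimal regularity of the convex envelope*, Trans. Amer. Math. Soc. 367 (2015) 4407–4422.

[9] M. Émery and G. Mokobodzki, *Sur le barycentre d'une probabilité dans une variété*, Séminaire de Probabilités XXV, Lecture Notes in Math. 1485, Springer, 1991, 220–233.

[10] M. Ghomi, J. A. Hoisington, M. Raffaelli and J. I. Stavroulakis, *Total absolute curvature and rigidity of surfaces in Cartan–Hadamard manifolds*, arXiv:2604.25024.

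[11] W. S. Kendall, *Probability, convexity, and harmonic maps with small image I: uniqueness and fine existence*, Proc. London Math. Soc. 61 (1990) 371–406.

[12] B. Kirchheim and J. Kristensen, *Differentiability of convex envelopes*, C. R. Acad. Sci. Paris Sér. I Math. 333 (2001) 725–728.

[13] A. Kristály, C. Li, G. López-Acedo and A. Nicolae, *What do 'convexities' imply on Hadamard manifolds?*, J. Optim. Theory Appl. 170 (2016) 1068–1074.

[14] A. Lytchak and A. Petrunin, *About every convex set in any generic Riemannian manifold*, J. Reine Angew. Math. 782 (2022) 235–245.

[15] S. Z. Németh, *Monotone vector fields*, Publ. Math. Debrecen 54 (1999) 437–449.

[16] A. M. Oberman, *The convex envelope is the solution of a nonlinear obstacle problem*, Proc. Amer. Math. Soc. 135 (2007) 1689–1694.

[17] C. Udriste, *Convex Functions and Optimization Methods on Riemannian Manifolds*, Kluwer Academic Publishers, 1994.

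[18] *The ABP method in hyperbolic space and the sharp Euclidean Michael–Simon inequality*, preprint, arXiv:2612.46903.
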